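\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\BB}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Constant Coefficient Control Problem Whose Closed-Loop Value Function Is Not Recovered on Any Separable Probability Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Yong and Zhang separated the open-loop and closed-loop values of a path dependent control problem, and asked for a state dependent example or one with controlled diffusion. We give one for the system $dX=\alpha\,dB$ in $\R^{190}$. Here $\alpha^2$ ranges over a fixed compact convex set of possibly singular covariance matrices, and the terminal payoff is the indicator of a Borel set. The closed-loop value equals $1$ everywhere before the terminal time. The open-loop value equals $0$ for almost every initial state, and so does the value on every filtered probability space with separable $L^1$, even if all its adapted controls and all its Brownian motions may be used. The proof rests on a stochastic differential equation with a bounded H\"older coefficient which, on any given separable space, is solvable for at most countably many initial points. For uniformly non-degenerate state dependent systems under standard Lipschitz conditions, we show that the value of a bounded Borel terminal payoff does not depend on the space.

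\section{Introduction}

We study a state dependent controlled stochastic differential equation (SDE)
\begin{equation}\label{SDE}
X_s=x+\int_t^s b(r,X_r,\alpha_r)\,dr+\int_t^s\sigma(r,X_r,\alpha_r)\,dB_r,\qquad s\in[t,T],
\end{equation}
in which the controller maximizes $\E[g(X_T)]$ for a bounded Borel function $g$. Write $v^o(t,x)$ for the value over open-loop controls, which are adapted to $B$, and $v^c(t,x)$ for the value over closed-loop controls, which are adapted to $X$.

A third convention is common. One fixes a filtered probability space $\BB$ and admits every control adapted to its filtration. We also let the controller choose $B$ among the Brownian motions of that filtration, and we call the resulting value $v^\BB(t,x)$. The question of this paper is whether
\begin{equation}\label{question}
v^o=v^c,\qquad\text{or at least}\qquad v^\BB=v^c\ \text{ for a well chosen standard space }\BB.
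\end{equation}

For Lipschitz coefficients and continuous $g$ all these values agree and solve the HJB equation; see Krylov \cite{Krylov}, Fleming--Soner \cite{FS} and El Karoui--Tan \cite{ET}. Yong--Zhang \cite{YZ} showed that the first equality can fail for a discontinuous path dependent payoff, which rewards the controller for solving the equation of Tsirelson \cite{Ts75}. In \cite[Remark 3.3]{YZ} they asked whether it can fail with state dependent data, or with the control in the diffusion.

Their example does not refute the second equality. The solution of Tsirelson's equation generates a Brownian filtration (\'Emery--Schachermayer \cite{ES}), so their gap closes on the Wiener space once the driving Brownian motion may be chosen. Cox--Robinson \cite{CR} used this device to prove equality of strong and weak values in a problem whose optimal SDE has no strong solution. Processes that no Brownian filtration can carry are known from Dubins--Feldman--Smorodinsky--Tsirelson \cite{DFST} and Tsirelson \cite{Ts97}, but each of them lives on some standard space. At the other extreme, Keisler \cite{Keisler} solved all SDEs with bounded continuous coefficients on a single non-separable space. One could therefore hope that a sufficiently rich standard space is always adequate.

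We show that both statements in \eqref{question} can fail already for the system
\begin{equation}\label{G}
dX_s=\alpha_s\,dB_s,\qquad \alpha_s\in\Gamma^{1/2}:=\{\gamma^{1/2}:\gamma\in\Gamma\},
\end{equation}
where $\Gamma$ is a compact convex set of positive semidefinite matrices. The coefficients depend on neither time nor state, and the HJB equation is the $G$-heat equation
$$\partial_tv+\tfrac12\max_{\gamma\in\Gamma}\tr(\gamma\,\partial^2_{xx}v)=0 .$$
In dimension $190$ we construct one such $\Gamma$, containing singular matrices, and one Borel indicator $g$ for which
$$v^c\equiv1\ \text{ for }t<T,\qquad\text{while}\qquad v^\BB(t,\cdot)=0\ \text{ a.e. for every separable }\BB .$$
Separable means that $L^1$ is separable, which covers every Borel probability on a Polish space. The same construction shows that the two capacities attached to a $G$-Brownian motion by Denis--Hu--Peng \cite{DHP} can give the values $0$ and $1$ to an event depending on a single time. Degeneracy is essential for all this, by Proposition \ref{elliptic}. We have not tried to minimize the dimension.

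The proof has two parts. The first is an SDE for which two solutions in a common filtration, started at different points, stay a definite distance apart in $L^1$, however close the starting points are. A separable space therefore has room for only countably many starting points. The equation is a Gaussian version of a finite state chain of Tsirelson, presented in Ceillier--Leuridan \cite[\S2]{CL}, which exploits the fact that a vector space can have more planes than points. To exclude Brownian filtrations we use the cosiness method of \cite{Ts97,BEKSY}. To our knowledge, the conclusion for arbitrary separable spaces is new.

The second part makes the system \eqref{G} enforce this SDE through a terminal payoff. In effect, choosing a control amounts to reporting the current state, and extra coordinates check the report. A false report pushes a certain martingale away from the origin, and, like planar Brownian motion, it cannot return.

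Section \ref{formulation} gives the definitions and the main theorem. The two parts of the proof occupy \S\ref{aux} and \S\ref{example}. In \S\ref{further} we treat non-degenerate systems and $G$-capacities.

\section{The Problem Formulations}\label{formulation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_\infty$ for the largest modulus of an entry of a vector or matrix. The set of positive semidefinite $n\times n$ matrices is $\mathbb S^n_+$.

A {\it basis} is a filtered probability space $\BB=(\Omega,\cF,\FF,\PP)$, $\FF=(\cF_t)_{t\ge0}$, satisfying the usual conditions. It is {\it separable} if $L^1(\Omega,\cF,\PP)$ is separable. It is {\it Brownian} if $\FF$ is the augmented filtration of finitely or countably many independent Brownian motions and $\cF=\cF_\infty$.

\begin{definition}
A {\it weak solution} from $(t,x)$ is a basis together with an $\FF$-Brownian motion $B$ on $[t,T]$, a progressively measurable $\alpha$ with values in the control set $A$, and a continuous adapted $X$ satisfying \eqref{SDE}. The supremum of $\E[g(X_T)]$ over all weak solutions from $(t,x)$ is denoted by $v^w(t,x)$. Restricting the supremum, we define
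\begin{itemize}
\item $v^o(t,x)$, by requiring $\alpha$ to be progressive for the augmented filtration of $B$;
\item $v^c(t,x)$, by requiring $\alpha$ to be progressive for the augmented filtration of $X$;
\item $v^\BB(t,x)$, by requiring the basis to be a given $\BB$, assumed to carry a Brownian motion of the right dimension.
\end{itemize}
\end{definition}

The first two restrictions are those of \cite{YZ}. For the system \eqref{G} it is convenient to suppress $B$. Call a continuous martingale $X$ with deterministic initial value a {\it $\Gamma$-martingale} if $d\langle X\rangle_s=\gamma_s\,ds$ with $\gamma_s\in\Gamma$.

\begin{remark}\label{closed}
Every state process of \eqref{G} is a $\Gamma$-martingale on $[t,T]$. If $0\in\Gamma$, it extends by constants to a $\Gamma$-martingale on $[0,\infty)$.

Conversely, let $X$ be a $\Gamma$-martingale. Then $\alpha=(d\langle X\rangle/ds)^{1/2}$ has a version that is progressive for the filtration of $X$. Adjoin an independent Brownian motion $\tilde B$, and let $\alpha^+$ be the pseudo-inverse of $\alpha$. By L\'evy's theorem, $B=\int\alpha^+dX+\int(I-\alpha^+\alpha)\,d\tilde B$ is a Brownian motion, and $dX=\alpha\,dB$. Thus every $\Gamma$-martingale is the state process of a closed-loop control.
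\end{remark}

We say that a set $S\subset\R^n$ is {\it inaccessible on $\BB$} if every $\Gamma$-martingale on $\BB$ with $X_0\notin S$ a.s. stays outside $S$ at all times. Our main result is the following.

\begin{theorem}\label{main}
Let $n=189$. There exist a compact convex set $\Gamma\subset\mathbb S^n_+$ containing $0$, and a compact subset of $\R^n\times[0,1]$ with Lebesgue null sections $K_\theta\subset\R^n$, $\theta\in[0,1]$, such that the following holds for the system \eqref{G} and the null sets
$$E_\theta:=\bigcup\big\{a+\varepsilon K_\theta:\ a\in\mathbb Q^n,\ \varepsilon\in\mathbb Q,\ \varepsilon>0\big\}.$$

{\rm(i)} Let $\theta\in[0,1]$ and $x\in\R^n$. If $g=1_{K_\theta}$, then $v^c(t,x)>0$ whenever $T-t\ge2$. If $g=1_{E_\theta}$, then $v^c(t,x)=1$ for all $t<T$, and this value is attained.

{\rm(ii)} For every separable basis $\BB$ there is a countable set $\Theta_\BB$, empty if $\BB$ is Brownian, such that $K_\theta$ and $E_\theta$ are inaccessible on $\BB$ for all $\theta\in[0,1]\setminus\Theta_\BB$.
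\end{theorem}

Since the control $0$ is available, (ii) says that for both payoffs $v^o(t,\cdot)=g$ for every $\theta$, and $v^\BB(t,\cdot)=g$ for $\theta\notin\Theta_\BB$. On the given space, no control does better than standing still. Making $\theta$ a state variable gives a single problem that works for all spaces.

\begin{corollary}\label{single}
There exist a system \eqref{G} in $\R^{190}$ and a Borel function $g:\R^{190}\to\{0,1\}$ such that $v^c\equiv1$ on $[0,T)\times\R^{190}$, whereas for every $t$ and every separable basis $\BB$,
$$v^o(t,\cdot)=v^\BB(t,\cdot)=0\qquad\text{Lebesgue-a.e.}$$
\end{corollary}

\begin{proof}
Append a coordinate $\theta\in\R$ with zero volatility, and put $g(x,\theta)=1_{E_{\{\theta\}}}(x)$, where $\{\theta\}$ is the fractional part. Then $v^c\equiv1$ by Theorem \ref{main}(i). By (ii), $v^o(t,\cdot)=g$ everywhere and $v^\BB(t,\cdot)=g$ outside countably many hyperplanes. Finally, $g=0$ a.e. by Fubini's theorem.
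\end{proof}

\begin{remark}
Separability cannot be dropped. Choose a maximizing sequence of weak solutions for each $(t,x)$ and let $\BB$ be the product of all their bases; then $v^\BB=v^w$. The set $\Theta_\BB$ cannot be dropped either, since for a given $\theta$ the martingales in (i) live on the canonical path space.
\end{remark}

\section{An Auxiliary SDE}\label{aux}

For $k\ge1$, $\theta\in\R$ and $\xi\in\R^{13}$, let $F_k(\theta,\xi)$ be the $8\times5$ matrix whose $40$ entries, in a fixed order, are
$$\arctan\theta\qquad\text{and}\qquad\arctan\xi^i,\quad\cos(2^k\xi^i),\quad\sin(2^k\xi^i),\qquad1\le i\le13 .$$
Put $S_k:=\binom{I_5}{F_k}\in\R^{13\times5}$. The map $F_k$ magnifies small differences. With $\kappa_R:=\min\{1/16,\,1/(1+R^2)\}$,
\begin{equation}\label{magnify}
|\xi|,|\xi'|\le R,\quad|\xi-\xi'|_\infty>4^{-k-1}\quad\Longrightarrow\quad|F_k(\theta,\xi)-F_k(\theta',\xi')|_\infty\ge\kappa_R2^{-k}.
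\end{equation}
To see this, take a coordinate in which the difference $\ell$ exceeds $4^{-k-1}$. If $\ell\ge2^{-k}$, use the arctangent. Otherwise the angle $2^k\ell$ lies in $(2^{-k-2},1)$, and the sine or the cosine changes by at least a quarter of this angle.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and set
$$\delta_k:=k^22^{-k},\qquad\psi_k(t):=\delta_k\sqrt{k(k+1)}\ \psi\big(k(k+1)t-k\big).$$
Then $\psi_k$ is supported in $(\frac1{k+1},\frac1k)$ and $\int\psi_k^2=\delta_k^2$.

Split $z\in\R^{26}$ into blocks $z^{[0]},z^{[1]}\in\R^{13}$, reading the superscript modulo $2$. Let $\Sigma_k(\theta,z)\in\R^{26\times5}$ have block $[k]$ equal to $S_k(\theta,z^{[k+1]})$ and block $[k+1]$ equal to zero. Thus one block moves in a $5$-plane whose direction is determined by the other block, which is frozen. With $r_j:=1-1/j$ and $k_j:=k_*j^2$, define
\begin{equation}\label{Sigma}
\Sigma(t,\theta,z):=\sum_{j\ge1}\ \sum_{k\ge k_j}\psi_k(t-r_j)\,\Sigma_k(\theta,z).
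\end{equation}
For an integer $k_*\ge2$ the terms are supported in disjoint time intervals. A term with index $k$ has supremum $O(k^32^{-k})$ and Lipschitz constant $O(k^3)$ in $(t,\theta,z)$. Hence $\Sigma$ is bounded and H\"older continuous of every order less than $1$. We fix $k_*$ so large that $\|\Sigma\|\le1$.

\begin{theorem}\label{rigid}
The equation
\begin{equation}\label{Z}
Z_t=z+\int_0^t\Sigma(s,\theta,Z_s)\,dB_s,\qquad t\in[0,1],
\end{equation}
has a weak solution for every $(\theta,z)\in\R^{27}$. A separable basis carries a solution pair $(B,Z)$ for at most countably many $(\theta,z)$, and a Brownian basis for none.
\end{theorem}

Viewing $\theta$ as a frozen coordinate, this is a statement about the initial points of one SDE in $\R^{27}$. The Brownian motion may depend on the initial point. Our controller will also be able to slow down or abandon the equation, so we prove the theorem in a form that allows time changes and killing.

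\begin{definition}\label{chain}
A {\it $\theta$-chain} on $\BB$, with bound $R$, is a sequence $(\rho_k,\xi_k)_{k\ge k_0}$ with the following properties. The $\rho_k$ are stopping times with $\rho_{k+1}\le\rho_k\le\infty$. Each $\xi_k$ is an $\cF_{\rho_k}$-measurable vector in $\R^{13}$, with $|\xi_k|\le R$ and $\xi_k=0$ on $\{\rho_k=\infty\}$. For every Borel $f\ge0$,
\begin{equation}\label{dom}
\E\big[f(\xi_k)1_{\{\rho_k<\infty\}}\,\big|\,\cF_{\rho_{k+1}}\big]\le\int f\big(\xi_{k+2}+\delta_kS_k(\theta,\xi_{k+1})h\big)\,\mathcal N(dh),
\end{equation}
where $\mathcal N$ is the standard Gaussian law on $\R^5$. The chain is {\it nontrivial} if $\PP(\rho_k<\infty)>0$ for some $k$.
\end{definition}

Larger indices correspond to earlier times, so $\PP(\rho_k<\infty)$ is nondecreasing in $k$. Since \eqref{dom} compares conditional laws, it remains valid when $f$ also depends on $\cF_{\rho_{k+1}}$-measurable parameters.

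For a $\theta$-chain and a $\theta'$-chain on the same basis, put
$$G_k:=\big\{\rho_k<\infty,\ \rho_k'<\infty,\ |\xi_k-\xi'_k|_\infty\le4^{-k}\big\}.$$
We call the two chains {\it separated} if $\liminf_{l\to\infty}\PP(G_l)=0$. The next lemma turns this qualitative property into a uniform bound.

\begin{lemma}\label{merge}
Chains with $\theta\ne\theta'$ are separated. Two separated chains with bound $R$ satisfy $\PP(G_k)\le32/(\kappa_Rk)$ for every $k$ at which both are defined.
\end{lemma}

\begin{proof}
Write $F=F_k(\theta,\xi_{k+1})$ and $F'=F_k(\theta',\xi'_{k+1})$. We claim that for every $\eta>0$,
\begin{equation}\label{ball}
\PP\big(G_k,\ |F-F'|_\infty\ge\eta\big)\le\frac{16}{k^22^k\eta}.
\end{equation}
By symmetry it suffices to obtain half of this bound on the event $\{\rho'_{k+1}\le\rho_{k+1}\}$. This event belongs to $\cF_{\rho_{k+1}}$, and on it $\xi'_{k+1}$ and $\xi'_{k+2}$ are $\cF_{\rho_{k+1}}$-measurable.

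Let $\Pi:=(-F',I_8)$. Then
$$\Pi S_k(\theta',\xi'_{k+1})=0,\qquad\Pi S_k(\theta,\xi_{k+1})=F-F',\qquad|\Pi\zeta|_\infty\le9|\zeta|_\infty .$$
By \eqref{dom} for the primed chain, $\Pi(\xi_k'-\xi'_{k+2})=0$ a.s. on $\{\rho_k'<\infty\}$. So on $G_k$ we have $\rho_k<\infty$ and $|\Pi(\xi_k-\xi'_{k+2})|_\infty\le9\cdot4^{-k}$. By \eqref{dom} for the unprimed chain, the conditional probability of this given $\cF_{\rho_{k+1}}$ is at most
$$\mathcal N\big\{h:\ |\Pi(\xi_{k+2}-\xi'_{k+2})+\delta_k(F-F')h|_\infty\le9\cdot4^{-k}\big\}.$$
If $|F-F'|_\infty\ge\eta$, some coordinate of this Gaussian vector has standard deviation at least $\delta_k\eta$. The probability is then at most $18\cdot4^{-k}/(\sqrt{2\pi}\,\delta_k\eta)\le8/(k^22^k\eta)$. This proves \eqref{ball}.

If $\theta\neq\theta'$, the choice $\eta=|\arctan\theta-\arctan\theta'|$ gives $\PP(G_k)\to0$. In general, \eqref{magnify} applies on $G_k\setminus G_{k+1}$, so the choice $\eta=\kappa_R2^{-k}$ gives
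$$\PP(G_k)\le\PP(G_{k+1})+\frac{16}{\kappa_Rk^2}.$$
Iterating and using $\sum_{i\ge k}i^{-2}\le2/k$ completes the proof.
\end{proof}

\begin{lemma}\label{count}
{\rm(i)} On a separable basis, every family of pairwise separated nontrivial chains is countable.

{\rm(ii)} A Brownian basis carries no nontrivial chain.
\end{lemma}

\begin{proof}
For a chain with bound $R$, let $\bar\xi_k$ equal $\xi_k$ on $\{\rho_k<\infty\}$ and $(R+1,0,\dots,0)$ elsewhere. By Lemma \ref{merge}, two separated chains with bound $R$ satisfy
\begin{equation}\label{apart}
\PP\big(|\bar\xi_k-\bar\xi_k'|_\infty>4^{-k}\big)\ge\PP(\rho_k<\infty)-\frac{32}{\kappa_Rk}.
\end{equation}

(i) Suppose the family is uncountable. Then there are integers $R,l$ and a number $\eta>0$ such that uncountably many of its chains have bound $R$, are defined at index $l$, and satisfy $\PP(\rho_l<\infty)\ge2\eta$. Take $k\ge l$ with $32/(\kappa_Rk)\le\eta$. By \eqref{apart}, the corresponding variables $\bar\xi_k$ have mutual $L^1$-distances at least $4^{-k}\eta$. This contradicts separability.

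(ii) Let $W$ be the family of Brownian motions generating the filtration, and regard a given chain as a functional of $W$. On a product space take an independent copy $\tilde W$, and set $W'=rW+\sqrt{1-r^2}\,\tilde W$ with $0<r<1$. Let $(\rho'_k,\xi'_k)$ be the same functional of $W'$.

Martingales of the filtration of $W$, or of $W'$, remain martingales in the filtration of $(W,\tilde W)$. By optional stopping, the conditional expectations in \eqref{dom} are unchanged in this larger filtration. Both sequences are therefore chains on the product basis.

We check that they are separated. Let $H_i$, $i\in\mathbb Z$, be the event that $\rho_l<\infty$ and the first coordinate of $\xi_l$ lies in $[i4^{-l},(i+2)4^{-l})$. Let $H_i'$ be its primed copy. Then $G_l\subset\bigcup_i(H_i\cap H_i')$ and $\sum_i\PP(H_i)\le2$. Also $\PP(H_i)\le4^{-l}/\delta_l\le2^{-l}$, by \eqref{dom}. Nelson's hypercontractive inequality \cite{Nelson} gives $\E[f(W)f(W')]\le\|f(W)\|_{L^{1+r}}^2$ for bounded measurable $f$. Hence
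$$\PP(G_l)\le\sum_i\PP(H_i)^{2/(1+r)}\le2\cdot2^{-l(1-r)/(1+r)}\longrightarrow0 .$$

So \eqref{apart} holds for every $r\in(0,1)$. As $r\to1$ its left side tends to $0$, by the strong continuity of the Ornstein--Uhlenbeck semigroup in $L^2$. We obtain $\PP(\rho_k<\infty)\le32/(\kappa_Rk)$ for all $k$. These probabilities are nondecreasing in $k$, so they all vanish.
\end{proof}

We now extract a chain from any time-changed piece of a solution whose clock passes one of the times $r_j$.

\begin{lemma}\label{extract}
Let $s\ge0$, let $\tau\ge s$ be a stopping time, let $Z$ be a continuous local martingale in $\R^{26}$, and let $c$ be a continuous adapted real process. Suppose that on $[s,\tau)$ the process $c$ is nondecreasing and
\begin{equation}\label{timechange}
d\langle Z\rangle_t=\Sigma\Sigma^\top(c_t,\theta,Z_t)\,dc_t .
\end{equation}
If for some $j$ the event $\{c_s\le r_j<c_t\text{ for some }t\in[s,\tau)\}$ has positive probability, then the basis carries a nontrivial $\theta$-chain.
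\end{lemma}

\begin{proof}
Replace $\tau$ by $s$ on $\{c_s>r_j\}$, and then by $\tau\wedge\inf\{t\ge s:|Z_t|\ge R\}$. For large $R$ the event in the statement still has positive probability. For $k\ge k_j$ define, with $\inf\emptyset=\infty$,
$$\rho_k:=\inf\{t\in[s,\tau):c_t\ge r_j+1/k\},\qquad\xi_k:=Z^{[k]}_{\rho_k}1_{\{\rho_k<\infty\}} .$$
Then $\PP(\rho_k<\infty)>0$ for large $k$, and only \eqref{dom} needs proof.

Work on $\{\rho_{k+1}<\infty\}$. During $[\rho_{k+1},\rho_k\wedge\tau]$ the block $Z^{[k+1]}$ has no quadratic variation, so it stays at $\xi_{k+1}$. The same fact one stage earlier shows that $Z^{[k]}_{\rho_{k+1}}=\xi_{k+2}$. With $S=S_k(\theta,\xi_{k+1})$, on this interval
$$d\langle Z^{[k]}\rangle_t=SS^\top da_t,\qquad a_t:=\int_{1/(k+1)}^{c_t-r_j}\psi_k^2(r)\,dr .$$
It follows that $Z^{[k]}_t-\xi_{k+2}=SN_t$, where $N$ consists of the first five coordinates of the left side and $\langle N\rangle=aI_5$.

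By the Dambis--Dubins--Schwarz theorem \cite[Ch.~V]{RY}, on an extension of the space $N_t=\beta_{a_t}$, where $\beta$ is a five-dimensional Brownian motion independent of $\cF_{\rho_{k+1}}$. On $\{\rho_k<\infty\}$ we have $a_{\rho_k}=\delta_k^2$, and thus $\xi_k=\xi_{k+2}+S\beta_{\delta_k^2}$. This gives \eqref{dom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Weak solutions exist because $\Sigma$ is bounded and continuous \cite[Ch.~6]{SV}. Given a solution, apply Lemma \ref{extract} with $s=0$, $\tau=1$, $c_t=t$ and $j=1$. This yields a nontrivial $\theta$-chain with $\xi_k=Z^{[k]}_{1/k}$ on $\{\rho_k<\infty\}$.

Chains coming from different pairs $(\theta,z)$ and $(\theta',z')$ are separated. If $\theta\ne\theta'$, this is Lemma \ref{merge}. If $z^{[i]}\ne z'^{[i]}$, continuity of the paths at $0$ gives $\PP(G_l)\to0$ along $l\equiv i\pmod 2$. Lemma \ref{count} now gives both assertions.
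\end{proof}

\section{The Counterexample}\label{example}

We first replace the time variable in \eqref{Z} by a function of a martingale. Let
$$u=(w,y)\in\R^{29}\times\R^5,\qquad w=(z,\vartheta,m)\in\R^{26}\times\R\times\R^2,$$
$$D:=\big\{u:\ |z|\le5,\ \ 0\le\vartheta\le1,\ \ 1\le|m|^2\le2,\ \ |y|\le2\big\}.$$
For $u\in D$ define the linear map $\Lambda(u):\R^5\times\R\times\R^5\to\R^{34}$ by
$$\Lambda(u)(h,h',h''):=\Big(\Sigma(|m|^2-1,\vartheta,z)h,\ \ 0,\ \ h'\frac{m^\perp}{|m|},\ \ h''\Big),\qquad m^\perp:=(-m_2,m_1).$$
It is continuous in $u$, and $\|\Lambda\|\le1$. Under $dU=\Lambda(U)\,dB$ the component $m$ performs the tangential motion studied in \cite{LR,CR}. Its squared modulus grows at unit rate and serves as the clock.

Next we add the checking coordinates. Put
$$q(u):=\big((w_iy_j)_{i\le29,\,j\le5},\ (y_iy_j)_{i<j\le5}\big)\in\R^{155}.$$
The state is $x=(u,p)\in\R^{34}\times\R^{155}=\R^{189}$. Let
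$$\Phi(u):=(u,q(u)),\qquad\Psi(x):=p-q(u),$$
and write $\nabla$ for the Jacobian matrix. We use two families of covariance matrices. The first is
$$\gamma(\hat u):=\nabla\Phi(\hat u)\Lambda(\hat u)\Lambda(\hat u)^\top\nabla\Phi(\hat u)^\top,\qquad\hat u\in D,$$
where $\hat u$ plays the role of the reported state. The second is used for steering:
$$\gamma^i:=P+\tfrac1{400}\,e_ie_i^\top,\qquad0\le i\le163 .$$
Here $P$ is the orthogonal projection onto the $26$ coordinates $z$, the vectors $e_1,\dots,e_{163}$ are the remaining coordinate vectors of $\R^{189}$, and $e_0=0$. The sets in Theorem \ref{main} are
\begin{align*}
\Gamma&:=\operatorname{conv}\big(\{0\}\cup\{\gamma(\hat u):\hat u\in D\}\cup\{\gamma^0,\dots,\gamma^{163}\}\big),\\
K_\theta&:=\big\{\Phi(u):\ u\in D,\ \vartheta=\theta,\ |m|^2=2,\ |y|\ge1\big\}.
\end{align*}
Both $\Gamma$ and $\{(x,\theta):x\in K_\theta\}$ are compact. Each $K_\theta$ lies in the graph $\{\Psi=0\}$, so it is Lebesgue null. It also lies in the open set
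$$O:=\{x:\ |u|<6,\ |y|>1/2\}.$$

\begin{lemma}\label{algebra}
Let $\gamma$ be a nonnegative multiple of an element of $\Gamma$, let $x=(u,p)\in O$, and put $Q:=\nabla\Psi(x)\,\gamma\,\nabla\Psi(x)^\top$. Then:

{\rm(i)} $\tr(\gamma\,\partial^2_{xx}\Psi_l)=0$ for every component $\Psi_l$ of $\Psi$;

{\rm(ii)} $\tr Q\ge2\|Q\|$;

{\rm(iii)} if $Q=0$, then either $\gamma=0$, or $u\in D$ and $\gamma$ is a positive multiple of $\gamma(u)$.
\end{lemma}

\begin{proof}
Every component of $q$ is a product of two distinct coordinates, and the entry of $\gamma(\hat u)$ or $\gamma^i$ indexed by these two coordinates is zero. This gives (i).

Suppose $\gamma=\gamma(\hat u)$, and write $\hat u-u=(e,f)\in\R^{29}\times\R^5$. Since $q$ is a homogeneous quadratic map, $\nabla\Psi(x)\nabla\Phi(\hat u)=\nabla q(e,f)$. So $Q=LL^\top$ with $L=\nabla q(e,f)\Lambda(\hat u)$. For $(h,k)\in\R^{29}\times\R^5$,
$$\nabla q(e,f)(h,k)=\big((h_if_j+e_ik_j)_{i,j},\ (k_if_j+f_ik_j)_{i<j}\big).$$
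The squared norm of this vector is at most $2|h|^2|f|^2+2|e|^2|k|^2+2|k|^2|f|^2$. Hence $\|\nabla q(e,f)\|^2\le2(|e|^2+|f|^2)$. On the other hand, the squared norms of the last five columns of $L$ add up to $5|e|^2+4|f|^2$. Therefore
\begin{equation}\label{Q1}
\tr Q\ge4|\hat u-u|^2\ge2\|Q\|.
\end{equation}

Suppose $\gamma=\gamma^i$. On the range of $P$, the map $\nabla\Psi(x)$ is $|y|$ times an isometry, so $P$ contributes $26$ eigenvalues equal to $|y|^2$. Since $\|\nabla\Psi(x)\|^2\le1+2|u|^2\le73$, the remaining part of $Q$ has norm at most $73/400<|y|^2$. Therefore
\begin{equation}\label{Q2}
\tr Q\ge26|y|^2>0,\qquad\|Q\|\le2|y|^2 .
\end{equation}

A general $\gamma$ is a finite combination of these matrices with positive weights. As the trace is additive and the norm is subadditive, (ii) follows. If $\tr Q=0$, then \eqref{Q1} and \eqref{Q2} show that only $\gamma(\hat u)$ with $\hat u=u$ can occur in the combination. This is (iii).
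\end{proof}

The role of (ii) is explained by the classical argument showing that planar Brownian motion misses points.

\begin{lemma}\label{polar}
Let $N$ be a vector-valued continuous local martingale with $d\langle N\rangle_t=Q_t\,dt$ and $\tr Q_t\ge2\|Q_t\|$. Then, almost surely, $N_s\ne0$ implies $N_t\neq0$ for all $t\ge s$.
\end{lemma}

\begin{proof}
By continuity it suffices to treat a fixed rational $s$. Away from the origin, $\log|N|$ has drift
$$\frac1{2|N|^2}\Big(\tr Q-2\,\frac{N^\top QN}{|N|^2}\Big)\ge0 .$$
So on $\{0<a<|N_s|<a'\}$, the conditional probability that $|N|$ reaches $a$ before $a'$ is at most $\log(a'/|N_s|)/\log(a'/a)$. Let $a\to0$ and then $a'\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (i). By Remark \ref{closed} it is enough to construct $\Gamma$-martingales. Fix $\theta\in[0,1]$.

\medskip
{\it Step 1: reaching $K_\theta$ with positive probability.} Start from any $x$. During $[0,1]$ use $\gamma^1,\dots,\gamma^{163}$ in turn, each until its own coordinate reaches the value prescribed by
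$$\vartheta=\theta,\qquad m=(1,0),\qquad y=0,\qquad p=0,$$
and then use $\gamma^0$. Meanwhile the component $z$ is an independent Brownian motion. Call this phase successful if at time $1$ all prescribed values have been reached and $|z|\le1$. This has positive probability, bounded below for $x$ in bounded sets. After a failure use the covariance $0$.

After a success the state lies on the graph of $q$, because $q$ vanishes when $y=0$. Restart time at $0$ and take three processes, conditionally independent given the past:
\begin{itemize}
\item a weak solution $Z$ of \eqref{Z} from the current value of $z$, with law chosen Borel measurably in $z$, which is possible for bounded continuous coefficients \cite[\S12.2]{SV};
\item a five-dimensional Brownian motion $Y$ from $0$;
\item $M_t:=\sqrt{1+t}\,\exp\big(\mathrm i\int_0^t(1+s)^{-1/2}d\beta_s\big)\in\mathbb C=\R^2$, where $\beta$ is a real Brownian motion.
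\end{itemize}
It\^o's formula gives $dM=|M|^{-1}M^\perp d\beta$. Stop $U=(Z,\theta,M,Y)$ at time $1$, or earlier if $|Z|$ reaches $5$ or $|Y|$ reaches $2$. Until then $U$ stays in $D$, and $X=\Phi(U)$ is a martingale with covariance rate $\gamma(U)\in\Gamma$.

Since $\|\Sigma\|\le1$, Doob's inequality gives $\PP(\sup_{t\le1}|Z_t-Z_0|\ge4)\le5/16$ for every starting value. Independently, $\sup_{t\le1}|Y_t|<2$ and $|Y_1|\ge1$ with positive probability. If $Z$ and $Y$ both behave well, the final state is in $K_\theta$. We have obtained laws $\PP_x$ of $\Gamma$-martingales on $[0,2]$, Borel in the starting point $x$, such that
$$\PP_x(X_2\in K_\theta)>0\ \text{ for all }x,\qquad\pi_*:=\inf_{|x|\le1}\PP_x(X_2\in K_\theta)>0 .$$
Standing still afterwards proves the first claim in (i).

\medskip
{\it Step 2: reaching $E_\theta$ almost surely.} Given $t<T$, choose rationals $\varepsilon_l>0$ with $2\sum_l\varepsilon_l^2\le T-t$. Make consecutive attempts of durations $2\varepsilon_l^2$. Let $x'$ be the state at the start of the $l$-th attempt. If $x'\in E_\theta$, stand still. Otherwise let $a$ be the first point in a fixed enumeration of $\mathbb Q^n$ with $|x'-a|\le\varepsilon_l$, and follow
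$$s\mapsto a+\varepsilon_l\tilde X_{s/\varepsilon_l^2},\qquad\text{where $\tilde X$ has law }\PP_{(x'-a)/\varepsilon_l}.$$
This scaling preserves covariance rates, so the concatenation is a $\Gamma$-martingale. Each attempt ends in $E_\theta$ with conditional probability at least $\pi_*$. Hence $X_T\in E_\theta$ a.s., and (i) is proved.

\medskip
We turn to (ii). Let $\Theta_\BB$ be the set of $\theta$ for which $\BB$ carries a nontrivial $\theta$-chain. By Lemmas \ref{merge} and \ref{count}, it is countable if $\BB$ is separable and empty if $\BB$ is Brownian.

Let $X$ be a continuous martingale on $\BB$ whose covariance rate $\gamma_t$ lies in a fixed positive multiple of $\Gamma$. Suppose that $X_0\notin K_\theta$ and that $X$ hits $K_\theta$ with positive probability. We shall show that $\theta\in\Theta_\BB$. This proves (ii) for $K_\theta$. Applied to the countably many processes $(X-a)/\varepsilon$, it proves (ii) for $E_\theta$ as well.

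\medskip
{\it Step 3: on the graph, $X$ follows the auxiliary SDE.} Let $U=(Z,\vartheta,M,Y)$ denote the first $34$ coordinates of $X$, and put $c_t:=|M_t|^2-1$. For rational $s\ge0$ define the stopping time
$$\tau_s:=\inf\{t\ge s:\ X_t\notin O\ \text{ or }\ \Psi(X_t)\ne0\}.$$
By Lemma \ref{algebra}(i), $\Psi(X)$ is a local martingale. It vanishes on $[s,\tau_s)$, so its covariance rate vanishes a.e. there. By Lemma \ref{algebra}(iii),
$$\gamma_t=\lambda_t\,\gamma(U_t)\quad\text{for a.e. }t\in[s,\tau_s),\qquad\lambda_t:=\frac{d\langle Y^1\rangle_t}{dt}\ge0,$$
where the right side is read as $0$ when $\lambda_t=0$.

On this interval $\vartheta$ and $\int M\cdot dM$ have no quadratic variation, so they are constant. Also $\tr d\langle M\rangle_t=\lambda_t\,dt$. Consequently
\begin{equation}\label{forced}
\vartheta_t=\vartheta_s,\qquad dc_t=\lambda_t\,dt,\qquad d\langle Z\rangle_t=\Sigma\Sigma^\top(c_t,\vartheta_s,Z_t)\,dc_t\qquad\text{on }[s,\tau_s).
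\end{equation}

\medskip
{\it Step 4: $X$ can enter $K_\theta$ only along the graph.} Let $\zeta>0$ be the first hitting time of $K_\theta$, and argue a.s. on $\{\zeta<\infty\}$. Since $O$ is open, there is a rational $s<\zeta$ with $X_t\in O$ for all $t\in[s,\zeta]$.

For each rational $s$, Lemma \ref{algebra}(ii) lets us apply Lemma \ref{polar} to $\Psi(X)$, started at time $s$ and stopped when $X$ leaves $O$. Since $\Psi(X_\zeta)=0$, we conclude that $\Psi(X)=0$ on all of $[s,\zeta]$. Thus $\zeta\le\tau_s$, and \eqref{forced} gives $\vartheta_s=\theta$ and $c_s\le c_\zeta=1$.

If $c_s=1$, then $\lambda=0$ a.e. on $[s,\zeta]$. In that case $X$ is constant there, contradicting $X_s\notin K_\theta$. So $c_s<1$. Because $r_j\uparrow1$, there are $j$ and $t\in[s,\zeta)$ with $c_s\le r_j<c_t$.

There are only countably many pairs $(s,j)$. Hence for one deterministic pair the event
$$\{\vartheta_s=\theta\}\cap\{c_s\le r_j<c_t\text{ for some }t\in[s,\tau_s)\}$$
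has positive probability. Put $\tau=\tau_s$ on $\{\vartheta_s=\theta\}$ and $\tau=s$ elsewhere. By \eqref{forced}, Lemma \ref{extract} applies and yields a nontrivial $\theta$-chain. Therefore $\theta\in\Theta_\BB$.
\end{proof}

\begin{remark}
Two questions remain open here. What is the smallest dimension in which $v^o\neq v^c$ can occur for \eqref{G}? Can it occur when $\Gamma$ is a polytope? Our construction uses a continuum of covariance matrices to report the state.
\end{remark}

\section{Some Further Discussions}\label{further}

It is observed in \cite{YZ} that uniform non-degeneracy makes the value function continuous before time $T$. Corollary \ref{single} shows that continuity of $v^c$ for the given payoff does not by itself imply $v^o=v^c$. Non-degeneracy gives continuity for all upper semicontinuous payoffs at once, and this is enough.

\begin{proposition}\label{elliptic}
Let $A$ be compact. Let $b,\sigma$ in \eqref{SDE} be bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $(t,a)$, with $\sigma\sigma^\top\ge\kappa I$ for some $\kappa>0$. Then $v^o=v^\BB=v^w$ for every bounded Borel $g$ and every basis $\BB$ carrying a Brownian motion of the required dimension. If the sets $\{(b,\sigma\sigma^\top)(t,x,a):a\in A\}$ are convex, these values also equal $v^c$.
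\end{proposition}

\begin{proof}
Clearly $v^o\le v^\BB\le v^w$. Under the convexity condition, $v^o\le v^c\le v^w$ by \cite[Proposition 4.2]{YZ}. It remains to prove $v^w\le v^o$.

We use two classical facts. First, for a bounded Lipschitz payoff, $v^o=v^w$ is a continuous viscosity solution of the HJB equation and satisfies the dynamic programming principle \cite{Krylov,FS}. Second, under uniform non-degeneracy, such solutions satisfy interior H\"older estimates that depend on the payoff only through its supremum norm \cite{KS,CKS}.

Take a weak solution $X$ from $(t,x)$ with $t<T$, and let $\varepsilon>0$. By Lusin's theorem there is a bounded upper semicontinuous $h\le g$ with $\E[h(X_T)]\ge\E[g(X_T)]-\varepsilon$. Choose uniformly bounded Lipschitz functions $h_k\downarrow h$. Let $\varphi_k$ be their value functions, and let $\varphi:=\lim_k\varphi_k$.

Then $\varphi$ is upper semicontinuous on $[0,T]\times\R^n$, $\varphi(T,\cdot)=h$, and $\varphi(t,x)\ge\E[h(X_T)]$. By the H\"older estimates the convergence is locally uniform on $[0,T)\times\R^n$, so $\varphi$ is continuous there. The state processes from a given point are tight, so the dynamic programming principle passes to the limit:
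$$\varphi(s,y)=\sup_{\alpha\text{ open-loop}}\E\big[\varphi(s',X^{s,y,\alpha}_{s'})\big],\qquad s<s'<T.$$

Fix $t=s_0<s_1<\cdots\uparrow T$. For each $i$ and $y$ choose an open-loop control on $[s_i,s_{i+1}]$ that misses this supremum by less than $2^{-i}\varepsilon$. By continuity it does so on a neighborhood of $y$, so countably many controls suffice for each $i$. Concatenating them gives an open-loop control whose state $\hat X$ satisfies
$$\E[\varphi(s_i,\hat X_{s_i})]\ge\varphi(t,x)-2\varepsilon\qquad\text{for all }i.$$
Upper semicontinuity and Fatou's lemma now yield
$$\E[g(\hat X_T)]\ge\E[h(\hat X_T)]\ge\varphi(t,x)-2\varepsilon\ge\E[g(X_T)]-3\varepsilon .\qedhere$$
\end{proof}

In particular, the gap in Theorem \ref{main} disappears when $\Gamma$ is replaced by $\Gamma+\kappa I$, for any $\kappa>0$.

We close with the consequence for $G$-expectations. Let $\mathcal P_1$ be the set of laws on $C([0,T];\R^n)$ of open-loop state processes of \eqref{G} from $(0,0)$, and let $\mathcal P$ be its weak closure, which is compact. Denis--Hu--Peng \cite[\S3.2]{DHP} consider the capacities
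$$\bar{\mathsf c}:=\sup_{\PP\in\mathcal P_1}\PP,\qquad\mathsf c:=\sup_{\PP\in\mathcal P}\PP,$$
which agree on open sets. Nutz--van Handel \cite{NvH} showed that a $G$-expectation does not determine the capacity of Borel sets of paths, by comparing different volatility sets. In the next statement there is one compact convex set $\Gamma$, and the event depends only on the terminal position.

\begin{corollary}
For the set $\Gamma$ of Theorem \ref{main} there is a $\sigma$-compact set $E\subset\R^{189}$ such that $\bar{\mathsf c}(X_T\in E)=0$ and $\mathsf c(X_T\in E)=1$ for every $T>0$.
\end{corollary}

\begin{proof}
Take $x\notin E_0$ and put $E:=E_0-x$. Theorem \ref{main}(ii) gives $\bar{\mathsf c}(X_T\in E)=0$. By (i), there is a $\Gamma$-martingale law $\PP^*$ from $0$ with $\PP^*(X_T\in E)=1$.

Let $K\subset E$ be compact, and take bounded continuous $f_l\downarrow1_K$. By Dolinsky--Nutz--Soner \cite[Proposition 3.5]{DNS}, the convex hull of $\mathcal P_1$ is weakly dense in the set of $\Gamma$-martingale laws from $0$. Hence
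$$\sup_{\PP\in\mathcal P}\E^\PP[f_l(X_T)]\ge\PP^*(X_T\in K).$$
Since $\mathcal P$ is compact, the left side decreases to $\mathsf c(X_T\in K)$. Letting $K$ increase to $E$ gives $\mathsf c(X_T\in E)=1$.
\end{proof}

\end{document}
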